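\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,float,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}

\title{A Simple Lower Bound for Differentially Private Release\\ and Learning of Threshold Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bun, Nissim, Stemmer, and Vadhan (FOCS 2015) proved that releasing threshold functions over a totally ordered domain $X$ with $(\eps,\delta)$ differential privacy takes $\Omega(\log^*|X|)$ samples. The same holds for learning distributions in Kolmogorov distance and for properly learning thresholds. All three results rest on a lower bound for the \emph{interior point problem}, which asks for a point between the minimum and the maximum of a database.

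We give a short, elementary proof of this lower bound. We show that an algorithm can do without one of its rows if it is run repeatedly with its own previous output in that row. This raises a single parameter by about one exponential, and the case of one row is immediate. The proof never changes the domain, and it needs no hard distribution, fingerprinting code, or Ramsey theorem. For the original parameters it gives $n\ge\log^*|X|-3$.
\end{abstract}

\section{Introduction}

Differential privacy~\cite{DMNS06} limits how much the result of a computation can depend on the data of any one person. A basic question is how much additional data this protection costs, and for threshold functions the answer is unexpected. Without privacy, a constant number of samples suffices to estimate a cumulative distribution function to constant accuracy. Bun, Nissim, Stemmer, and Vadhan~\cite{BNSV15} showed that with privacy the number of samples must grow with the domain $X$, at least as fast as $\log^*|X|$.

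In this paper we give a simpler proof of their theorem. The earlier proofs that we know pass from $X$ to far smaller domains, either by a recursive encoding or by Ramsey's theorem. Ours keeps the domain fixed and removes the rows of the database one at a time. The whole argument is in Section~\ref{sec:lb}, and it uses only the definition of privacy and the inequality $T!\ge(T/e)^T$.

\subsection{Differential Privacy}

A database is a tuple $D=(x_1,\dots,x_n)$ of \emph{rows} from $X$. Two databases are \emph{neighbors} if they differ in at most one row.

\begin{definition}
A randomized algorithm $M$ on $X^n$ is \emph{$(\eps,\delta)$-differentially private} if all neighbors $D,D'$ and all events $E$ satisfy
\[\Pr[M(D)\in E]\le e^\eps\Pr[M(D')\in E]+\delta .\]
\end{definition}

In the introduction we take $\eps=1$ and $\delta=1/(20n)$, and we allow algorithms to fail with probability $1/2$. These requirements are weaker than those of \cite[Theorem~3.2]{BNSV15}, so lower bounds under them are stronger.

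\subsection{Private Query Release}

The \emph{threshold function} $c_t$ takes the value $1$ on the points $x\le t$ and the value $0$ elsewhere. To \emph{release thresholds} with error $\alpha<1/2$ is to estimate, for all $t$ at once, the fraction of rows that are at most $t$. Beimel, Nissim, and Stemmer~\cite{BNS13} did this privately with $2^{O(\log^*|X|)}$ rows for constant $\alpha$. A sequence of improvements~\cite{BNSV15,KLMNS20,CLNSS23} brought the number down to $\tilde O(\log^*|X|)$. The main result of~\cite{BNSV15}, which we reprove, is the corresponding lower bound.

\begin{theorem}[\cite{BNSV15}]\label{thm:intro-release}
Privately releasing thresholds over $X$ with error $\alpha$ takes $\Omega(\log^*|X|/\alpha)$ rows. If $X$ is infinite, no number of rows suffices.
\end{theorem}

\subsection{Private Distribution Learning and PAC Learning}

In two related problems, the rows are independent samples from an unknown distribution. A \emph{distribution learner} must estimate its cumulative distribution function. A \emph{proper PAC learner} sees samples labeled by an unknown threshold function, and must output a threshold function that nearly agrees with it.

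\begin{theorem}[\cite{BNSV15}]\label{thm:intro-learn}
With differential privacy and error $\alpha$, learning distributions on $X$ in Kolmogorov distance and properly learning thresholds over $X$ each take $\Omega(\log^*|X|/\alpha)$ samples.
\end{theorem}

\subsection{Techniques}

Following~\cite{BNSV15}, we derive both theorems from a bound for the \emph{interior point problem}, in which the output must lie between $\min D$ and $\max D$.

\begin{theorem}\label{thm:intro-ip}
A private algorithm for the interior point problem on $X$ needs $n\ge\log^*|X|-3$ rows.
\end{theorem}

Suppose that $M$ finds interior points using $n+1$ rows, and that we hold a database $D$ with only $n$. We can fill the spare row with the least element of $X$ and run $M$. The answer is at most $\max D$, so it is wrong only if it is below $\min D$. In that case we put the successor of the answer in the spare row and try again. The answers increase until one of them is an interior point of $D$.

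Privacy of the \emph{spare} row makes this climb short. All the answers are drawn from distributions that lie under one weight function, of total weight $K$ say. A long increasing sequence is then unlikely, and $3K$ steps usually suffice. Privacy of the \emph{other} rows survives so few steps, with $K$ replaced by $K^{O(K)}$. So each row can be removed at the price of about one exponential. When one row remains, the algorithm must output that row, which forces $K\ge|X|$.

An additive error $\delta$ would grow too quickly under this repetition. We therefore remove both $\delta$ and the failure probability once, before the induction starts.

\subsection{Related Work}

\paragraph{Other proofs.}
Bun et al.~\cite{BNSV15} construct a hard distribution recursively, encoding the rows of a smaller instance as the lengths of common prefixes of random strings. Each level has its own domain and adds to the failure probability, and the result is $n\ge\log^*|X|-O(\log^*\log^*|X|)$. Their Appendix~B recasts the construction as a fingerprinting code, which allows $\delta$ of order $1/n$. Dharangutte and Sanyal~\cite[Lemma~8]{DSb} give a recursion over domains for algorithms that are stable under deletion of a row.

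Bun's thesis~\cite{Bun16} has a different proof, based on Ramsey theory (see the accounts in~\cite{ALMM19,FHMST24}). Alon, Livni, Malliaris, and Moran~\cite{ALMM19} used the Erd\H{o}s--Rado bound on hypergraph Ramsey numbers to handle improper learners too, and \cite{DSa} extends that result to $\delta$ of order $1/n$. For $\delta=1/n^2$, the bound for learning has recently been raised by a factor of $\log\log^*|X|$~\cite{DSb,YDL}.

\paragraph{Sources of our tools.}
The logarithm of the sum in Definition~\ref{def:solver} is the \emph{maximal leakage} of Issa, Wagner, and Kamath~\cite{IWK20}, applied to one row. A similar sum over neighboring inputs appears in~\cite{YDL}. The last step of Lemma~\ref{lem:remove} is the usual proof that maximal leakage composes adaptively~\cite{EGI}. Lemma~\ref{lem:start} uses the standard trimming of excess mass $\delta$, and pointwise minima of output distributions on reduced databases are central to~\cite{DSb}. Paying one exponential per step is the pattern of Linial's round elimination argument~\cite{Lin92}. The reductions in Sections~\ref{sec:release} and~\ref{sec:pac} are adapted from~\cite{BNSV15}.

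To our knowledge, the new idea is the removal of a row by feeding the algorithm its own output. We do not treat the upper bounds or the higher-dimensional results of~\cite{BNSV15}, or improper learning.

\section{Preliminaries}

We write $\log$ for the logarithm to base $2$. We let $\log^*x$ be the number of applications of $\log$ needed to bring $x$ to at most $1$. For example, $\log^*(256^2)=4$.

We take $X=\{1,\dots,N\}$. This loses nothing, because an algorithm for any of our problems on a totally ordered domain gives one with the same parameters on each finite subset $X'$. One discards the estimates at points outside $X'$, and rounds an output point or threshold down to $X'$ (or up to $\min X'$, if it lies below $X'$). Each of our bounds therefore rules out infinite domains.

After the main proof we will use \emph{group privacy}. If $M$ is $(1,\delta)$-differentially private and $D,D'$ differ in at most $k$ rows, then changing one row at a time gives
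\begin{equation}\label{eq:group}
\Pr[M(D)\in E]\le e^k\Pr[M(D')\in E]+\frac{e^k-1}{e-1}\,\delta .
\end{equation}

\section{The Interior Point Problem}

\subsection{Definition}

\begin{definition}[\cite{BNSV15}]
A point $y\in X$ is an \emph{interior point} of $D$ if $\min D\le y\le\max D$. An algorithm $M:X^n\to X$ \emph{solves the interior point problem with error $\beta$} if, on every input $D$, it returns an interior point of $D$ with probability at least $1-\beta$.
\end{definition}

\subsection{Lower Bound}\label{sec:lb}

\begin{theorem}\label{thm:main}
Suppose that an $(\eps,\delta)$-differentially private algorithm on $X^n$ solves the interior point problem with error $\beta$. If $K\ge32$ is an integer with $e^\eps\le K(1-\beta-n\delta)$, then
\[n\ge\log^*|X|-\log^*(K^2)+1 .\]
In particular, $n\ge\log^*|X|-3$ whenever $e^\eps\le256(1-\beta-n\delta)$.
\end{theorem}

The last condition holds in Theorem~\ref{thm:intro-ip}. It also holds for the parameters $\eps<1/4$, $\beta=1/4$, and $\delta\le1/(50n^2)$ of \cite[Theorem~3.2]{BNSV15}. The proof is an induction on the following notion.

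\begin{definition}\label{def:solver}
A randomized algorithm $M:X^n\to X$ is a \emph{$K$-solver} if it returns an interior point of its input with probability $1$ and, for every $i$ and every setting of the rows other than $x_i$,
\begin{equation}\label{eq:solver}
\sum_{y\in X}\ \max_{x_i\in X}\ \Pr[M(x_1,\dots,x_n)=y]\ \le\ K .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:start}
Under the hypotheses of Theorem~\ref{thm:main}, there is a $K$-solver on $n$ rows.
\end{lemma}

\begin{proof}
Let $P_D$ be the output distribution of the private algorithm on $D$, and let $D^i$ be $D$ with its $i$th row set to $1$. Cap $P_D$ by defining
\[\mu_D(y)=\min\bigl\{P_D(y),\ e^\eps P_{D^1}(y),\ \dots,\ e^\eps P_{D^n}(y)\bigr\}.\]
Privacy, applied to the event $\{y:P_D(y)>e^\eps P_{D^i}(y)\}$, shows that the $i$th cap removes mass at most $\delta$. The interior points of $D$ thus keep mass at least $1-\beta-n\delta\ge e^\eps/K$. Let $M(D)$ choose an interior point $y$ with probability proportional to $\mu_D(y)$. Then $\Pr[M(D)=y]\le K\,P_{D^i}(y)$ for every $i$. This bound does not depend on $x_i$, and its sum over $y$ is $K$.
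\end{proof}

\begin{lemma}\label{lem:remove}
Let $n\ge1$ and $K\ge3$ be integers. If there is a $K$-solver on $n+1$ rows, then there is a $4K^{3K}$-solver on $n$ rows.
\end{lemma}

\begin{proof}
Let $M$ be the given solver, and let $T=3K$. Define $M'$ as follows.

\begin{algorithm}[H]
\caption{$M'(D)$}
\textbf{Input:} Database $D\in X^n$.
\begin{enumerate}
\item Set $y_0=0$.
\item For $t=1,\dots,T$: draw $y_t\gets M(D,\,y_{t-1}+1)$, and if $y_t\ge\min D$, halt and return $y_t$.
\item Go back to Step 1.
\end{enumerate}
\end{algorithm}

At each call, the added row $y_{t-1}+1$ is at most $\min D$. Since $M$ returns an interior point, we have $y_{t-1}<y_t\le\max D$. Hence any point that $M'$ returns is an interior point of $D$.

Call one execution of Steps 1--2 a \emph{pass}. Let $w(y)=\max_z\Pr[M(D,z)=y]$, so that $\sum_yw(y)\le K$ by~\eqref{eq:solver} for the last row. A pass that does not halt draws $T$ increasing values, so its probability is at most
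\[\sum_{y_1<\dots<y_T}w(y_1)\cdots w(y_T)\ \le\ \frac{K^T}{T!}\ \le\ \Bigl(\frac e3\Bigr)^T\ \le\ \frac12 .\]
Thus $M'$ halts with probability $1$, and it returns each $y$ with at most twice the probability that a single pass does.

Now fix all rows of $D$ except $x_i$. Let $W(u,y)=\max_{x_i}\Pr[M(D,u+1)=y]$ for $0\le u<N$, and let $W(N,y)=0$. Then $\sum_yW(u,y)\le K$ for every $u$, by~\eqref{eq:solver} for row $i$. Whatever $x_i$ is, a pass draws $y_1,\dots,y_t$ and returns $y_t$ with probability at most $W(0,y_1)W(y_1,y_2)\cdots W(y_{t-1},y_t)$. Summing over $y_t$, then over $y_{t-1}$, and so on, these products total at most $K^t$. Therefore
\[\sum_y\max_{x_i}\Pr[M'(D)=y]\ \le\ 2\sum_{t=1}^TK^t\ \le\ 4K^T.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K_1=K$ and $K_{j+1}=4K_j^{3K_j}$. Lemma~\ref{lem:start} and $n-1$ applications of Lemma~\ref{lem:remove} give a $K_n$-solver on one row. Such a solver must return its input, so~\eqref{eq:solver} says that $|X|\le K_n$. Since $K_j\ge32$, we have $\log(K_{j+1}^2)=4+6K_j\log K_j\le K_j^2$. Hence
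\[\log^*|X|\ \le\ \log^*(K_n^2)\ \le\ n-1+\log^*(K^2).\qedhere\]
\end{proof}

\subsection{Discussion}

The following remarks are not needed in later sections.

\paragraph{The range of $\delta$.}
Theorem~\ref{thm:main} applies whenever $1-\beta>n\delta$, and this range cannot be enlarged. Consider the algorithm that returns a uniformly random row with probability $n\delta$, and a fixed point otherwise. It is $(0,\delta)$-differentially private, and it succeeds with probability at least $n\delta$ on every domain.

\paragraph{An extra logarithmic factor.}
For the interior point problem, Theorem~\ref{thm:main} also yields the factor that \cite{DSb,YDL} obtain for learning. Let $\eps\le1$, $\beta\le1/4$, and $\delta\le1/(50n^2)$. Suppose that $u=\log^*|X|$ is large, so that $n\ge u-3$ is large too. Put $g=\lfloor\ln n\rfloor$ and $m=\lceil n/g\rceil$. Fill the $n$ rows with between $1$ and $g$ copies of each of $m$ input rows. By~\eqref{eq:group}, the resulting algorithm is $(g,n\delta)$-differentially private. Since $mn\delta\le1/50$, Theorem~\ref{thm:main} applies with $K=2n$ and gives $m\ge u-\log^*(4n^2)+1$. Thus $n/\ln n=\Omega(u)$, and $n=\Omega(u\log u)$.

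\paragraph{Undominated points.}
Bun et al.\ also show, by a further argument, that no private algorithm on $X=\{1,2,\dots\}$ reliably outputs a point $y\ge\min D$. Both of our lemmas hold for this problem with the same proofs, once maxima of probabilities are read as suprema and the condition $y\le\max D$ is dropped. A solver on one row would have $\sum_{y\ge x}\Pr[M(x)=y]=1$ for every $x$. Every tail of the convergent series in~\eqref{eq:solver} would then be at least $1$, which is impossible. So no such algorithm exists when $1-\beta>n\delta$.

\section{Query Release and Distribution Learning}\label{sec:release}

\subsection{Definitions}

For a distribution $P$ on $X$, let $F_P(t)=\Pr_{x\sim P}[x\le t]$. For a database $D$, let $F_D(t)$ be the fraction of its rows that are at most $t$.

\begin{definition}
Let $A$ be an algorithm that maps $n$ rows to estimates $(a_t)_{t\in X}$. It \emph{releases thresholds with $(\alpha,\beta)$-accuracy} if, on every database $D$, we have $\max_t|a_t-F_D(t)|\le\alpha$ with probability at least $1-\beta$. It is an \emph{$(\alpha,\beta)$-accurate distribution learner} if, on $n$ independent samples from any $P$, we have $\max_t|a_t-F_P(t)|\le\alpha$ with probability at least $1-\beta$.
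\end{definition}

\subsection{Releasing Thresholds vs.\ the Interior Point Problem}

The next statement contains Theorem~\ref{thm:intro-release}.

\begin{theorem}\label{thm:release}
Let $0<\alpha<1/2$ and $e^\eps\le256(1-\beta-n\delta)$. If an $(\eps,\delta)$-differentially private algorithm on $X^n$ releases thresholds with $(\alpha,\beta)$-accuracy, then $n\ge(\log^*|X|-4)/(2\alpha)$.
\end{theorem}

\begin{proof}
Let $m=\lfloor2\alpha n\rfloor+1\le n$. Given $D\in X^m$, append $n-m$ copies of $N$ and run the algorithm. Return the least $t$ with $a_t>\alpha$, or $N$ if there is none. This is $(\eps,\delta)$-differentially private. The true answer is $0$ at every $t<\min D$, and it is at least $m/n>2\alpha$ at $t=\max D$. So the output is an interior point of $D$ whenever the estimates are accurate. Theorem~\ref{thm:main} gives $2\alpha n+1\ge m\ge\log^*|X|-3$.
\end{proof}

\subsection{Distribution Learning vs.\ Releasing Thresholds}

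\begin{theorem}\label{thm:dist}
Let $0<\alpha<1/2$, $\beta\le1/2$, and $\delta\le1/(20n)$. A $(1,\delta)$-differentially private, $(\alpha,\beta)$-accurate distribution learner on $X$ needs $n\ge(\log^*|X|-4)/(2\alpha)$ samples.
\end{theorem}

As in~\cite{BNSV15}, we run the learner on samples drawn from a database. Since Theorem~\ref{thm:main} tolerates a large $\eps$, a crude form of their secrecy-of-the-sample lemma is enough.

\begin{lemma}\label{lem:sample}
Let $A$ be $(1,\delta)$-differentially private on $n$ rows from a finite set. If $P$ and $P'$ have total variation distance at most $1/n$, then every event $E$ satisfies
\[\Pr_{S\sim P^n}[A(S)\in E]\le23\Pr_{S\sim (P')^n}[A(S)\in E]+3\delta .\]
\end{lemma}

\begin{proof}
For $n=1$ this follows directly from privacy, so let $n\ge2$. Write $P=(1-\frac1n)R+\frac1nU$ and $P'=(1-\frac1n)R+\frac1nU'$ for distributions $R,U,U'$. Let $q=\Pr_{S\sim R^n}[A(S)\in E]$.

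To sample from $P^n$, sample from $R^n$ and replace each row independently, with probability $1/n$, by a draw from $U$. The number $k$ of replaced rows satisfies $\mathbb E[e^k]=(1+\frac{e-1}n)^n\le e^{e-1}<5.6$. By~\eqref{eq:group}, the probability on the left is at most $5.6q+3\delta$. The probability on the right is at least $(1-\frac1n)^nq\ge q/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
Given $D\in X^n$, run the learner on $n$ independent samples from the uniform distribution on the rows of $D$. This releases thresholds with $(\alpha,\beta)$-accuracy, and it is $(\ln23,3\delta)$-differentially private by Lemma~\ref{lem:sample}. Since $23\le256(1-\beta-3n\delta)$, Theorem~\ref{thm:release} applies.
\end{proof}

\section{PAC Learning}\label{sec:pac}

\subsection{Definitions}

\begin{definition}
An algorithm $A$ on $(X\times\{0,1\})^n$ is an \emph{$(\alpha,\beta)$-accurate proper learner for thresholds} if the following holds for every $s\in X$ and every distribution $P$ on $X$. Given $n$ independent examples $(x,c_s(x))$ with $x\sim P$, it outputs $t\in X$ such that, with probability at least $1-\beta$, we have $\Pr_{x\sim P}[c_t(x)\ne c_s(x)]\le\alpha$.
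\end{definition}

\subsection{Learning Thresholds vs.\ the Interior Point Problem}

Together with Theorem~\ref{thm:dist}, the next statement gives Theorem~\ref{thm:intro-learn}.

\begin{theorem}\label{thm:pac}
Let $0<\alpha<1/2$, $\beta\le1/2$, and $\delta\le1/(20n)$. A $(1,\delta)$-differentially private, $(\alpha,\beta)$-accurate proper learner for thresholds over $X$ needs $n\ge(\log^*|X|-6)/(4\alpha)$ samples.
\end{theorem}

\begin{proof}
We may assume that $N\ge6$. Let $N'=\lfloor N/2\rfloor\ge\log N$ and $m=\lfloor2\alpha n\rfloor+1\le n$. We solve the interior point problem on $\{1,\dots,N'\}$ with $2m$ rows. Sort the input $D$ as $x_1\le\dots\le x_{2m}$, and form a list of $2n$ examples:
\[(2x_j-1,\,1)\ \text{ for }j\le m,\qquad(2x_j,\,0)\ \text{ for }j>m,\qquad 2n-2m\text{ copies of }(1,1).\]
All of them are consistent with $c_{2x_m-1}$. Run the learner on $n$ independent uniform samples from the list to obtain $t$, and return $\min\{\lceil t/2\rceil,N'\}$.

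With probability at least $1-\beta$, the hypothesis $c_t$ errs on at most $2\alpha n<m$ examples in the list. It is then correct on at least one example from each of the first two groups. Hence $2x_1-1\le t<2x_{2m}$, and the output is an interior point of $D$.

For privacy, fix all rows but one, and sort them as $v_1\le\dots\le v_{2m-1}$. Whatever the remaining row is, $v_1,\dots,v_{m-1}$ contribute to the first group and $v_{m+1},\dots,v_{2m-1}$ contribute to the second. The lists for neighboring databases thus differ in at most two examples as multisets, so their uniform distributions are within distance $1/n$. By Lemma~\ref{lem:sample}, our algorithm is $(\ln23,3\delta)$-differentially private. Since $23\le256(1-\beta-6m\delta)$, Theorem~\ref{thm:main} gives
\[4\alpha n+2\ \ge\ 2m\ \ge\ \log^*N'-3\ \ge\ \log^*N-4 .\qedhere\]
\end{proof}

\end{document}
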